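# Individually Fair k-Clustering with Outliers against Every Competing Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for individually fair clustering with outliers bound the total cost of the inliers relative to the best fair solution. We study a guarantee that holds point by point and against all solutions. We want $k$ centers such that, for every competing set of $\ell$ centers, each point outside a set of outliers is at most a constant factor farther from our centers than from the competitor's.

We determine exactly how many outliers this requires. Write $\ell=qk+b$ with $0\le b<k$. In every metric space we compute, in polynomial time, one ordering of the data whose first $k$ points are $20$-fair for all $n$ points and keep at least $\frac{k}{2^q(k+b)}\,n$ inliers against any $\ell$ centers, with distance factor $41$. This holds for all $k$ and $\ell$ at once. No larger number of inliers can be guaranteed with any distance factor, even on the line. For $\ell=k$ we obtain a fair clustering that no other clustering improves by a large factor for a majority. Such a statement was known for $k=1$.

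We also give a polynomial-time algorithm that matches the optimal number of outliers on each instance, losing only a constant factor in the distances. In particular, it solves the $(r|p)$-centroid problem of competitive facility location with constant slack in the distances and no loss in market share.

## 1 Introduction

When a clustering decides where public services are placed, a small total cost says little about how one person is treated. Jung, Kannan and Lutz [10] therefore asked that every point have a center within its *fair radius*, the distance to its $(n/k)$-th nearest neighbour. Constant-factor bicriteria algorithms for $k$-median and $k$-means under this constraint were given in [13, 17, 20]. Maity, Das and Dasgupta [14] observed that the constraint of a single spurious point can displace the center of an entire cluster. They proposed to exclude some points as outliers and gave an LP-based algorithm, later followed by a local search algorithm [15].

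The aim of [14] is a fair clustering in which the inliers do not pay for the presence of the other points. However, the cost guarantees in these works concern a sum, and they compare only with other fair solutions. They do not prevent almost everybody from being far better off in some other clustering.

As an example, take $2k$ locations at mutual distance $1$. Put $n/k-1$ points on each of the first $k$ locations, and one point on each of the others. Every fair radius is $1$, so opening the $k$ singletons is perfectly fair. Yet the other $k$ locations serve $n-k$ points at distance $0$.

In this paper we ask for fair centers $S$ such that, for **every** competing set $O$ of $\ell$ centers, all but $m$ points satisfy $d(v,S)\le\alpha\, d(v,O)$. The competitor need not be fair, may pursue any objective, and is chosen after $S$. We ask how small the number $m$ of outliers can be when $\alpha$ is a constant.

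The known answers come from the case of one competing center. Proportionally fair clustering, due to Chen et al. [5], bounds the number of points that any single center can attract. Its sharpest quota is $n/(k+1)$; see Kellerhals and Peters [11]. A union bound gives $m\le \ell n/(k+1)$. This guarantees only $n/(k+1)$ inliers when $\ell=k$, and none when $\ell>k$. The case $k=\ell=1$ is the $\beta$-plurality problem of Aronov et al. [1]. For it, Filtser and Filtser [6] obtained $m\le n/2$ with $\alpha=1+\sqrt2$, and showed that $\alpha\ge2$ is necessary. For $k=\ell>1$, the bound $m\le n/2$ describes an approximate majority committee in the sense of Fishburn [7]. We know of no earlier result that guarantees a constant fraction of inliers in this case.

Minimizing $m$ on a given instance with $\alpha=1$ is Hakimi's $(r|p)$-centroid problem [9]. A leader opens $p=k$ facilities, and a follower opens $r=\ell$ facilities to take as many customers as possible. The problem is $\Sigma_2^p$-hard and has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [18]. Algorithms are known for special metrics such as paths [19].

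Our contributions are the following.

1. We give one ordering whose prefixes are individually fair and keep the worst-case optimal number of inliers for all $k$ and $\ell$ (Theorems 1 and 3). For $\ell\le k$ the number of outliers is at most $\ell n/(k+\ell)$.
2. We match the optimal number of outliers on every instance, with a constant loss in $\alpha$ (Theorem 2). Some loss is unavoidable (Proposition 2).
3. We show that when the competitor is known in advance, the threshold for $\ell=k$ drops from $n/2$ to $n/4$ (Proposition 3).

Our first algorithm has the shape of the online median algorithm of Mettu and Plaxton [16], with balls ranked by cardinality. The new part is its analysis, which loses nothing in the count. The second algorithm adapts a greedy argument of Charikar et al. [3] and a preprocessing step of Krishnaswamy, Li and Sandeep [12].

### 1.1 Outline of the Paper

Section 2 fixes notation, and Section 3 states the problem. Section 4 describes the algorithms, and Section 5 proves their guarantees. Section 6 contains the lower bounds, and Section 7 concludes.

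## 2 Preliminaries

The dataset $X$ consists of $n$ points in a metric space $(M,d)$. Points may share a location and are always counted with multiplicity. We assume there are at least two locations. Sets of centers are finite and nonempty, and $d(v,S)=\min_{s\in S}d(v,s)$. We write $B(x,\rho)=\{v\in X: d(x,v)\le\rho\}$.

**Definition 1 (Fair radius [10]).** The fair radius $r(v)$ is the least $\rho$ with $|B(v,\rho)|\ge n/k$. A set $S$ of at most $k$ centers is *$\lambda$-fair* if $d(v,S)\le\lambda r(v)$ for every $v\in X$. The value $\lambda=\infty$ imposes no condition.

**Definition 2 (Fair clustering excluding outliers [14]).** A *$(\lambda,k,m)$-fair clustering* consists of outliers $Z\subseteq X$ with $|Z|\le m$ and at most $k$ centers $S\subseteq X\setminus Z$, such that $d(v,S)\le\lambda r(v)$ for all $v\notin Z$. Its cost is $\sum_{v\notin Z}d(v,S)^p$.

We use one external result, and only for Theorem 2. It improves an earlier algorithm of Bajpai et al. [2].

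**Fact 1 (Chekuri and Song [4, Theorem 5]).** *Let $\kappa=1+3\sqrt3$. We are given clients with radii and a finite set $F$ of sites in a metric space, together with integers $k$ and $z$. Suppose that some set of at most $k$ sites serves all but $z$ clients within their radii. Then in polynomial time we can find at most $k$ sites that serve all but $z$ clients within $\kappa$ times their radii.*

The radii in [4] are positive and finite. We can drop a client of infinite radius, and replace a zero radius by a positive number below $1/\kappa$ times the least positive distance.

## 3 Problem Formulation

For $\alpha\ge1$, the *outliers of $S$ against a competitor $O$* are
$$Z_\alpha(S,O)=\{v\in X: d(v,S)>\alpha\, d(v,O)\}=\bigcup_{o\in O}Z_\alpha(S,o).$$
Let $G\subseteq M$ be the set of sites available to the competitor. We want to minimize
$$m_\alpha(S,\ell)=\max_{O\subseteq G,\ |O|\le\ell}|Z_\alpha(S,O)|.$$

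Suppose $S\subseteq X$ is $\lambda$-fair, and let $O$ be an optimal *unconstrained* solution with $\ell$ centers for some exponent $p$. Then $S$ and $Z_\alpha(S,O)$ form a $(\lambda,k,m_\alpha(S,\ell))$-fair clustering whose cost is at most $\alpha^p$ times that of $O$. The same $S$ works for all $p$.

For integers $k,\ell\ge1$, write $\ell=qk+b$ with $0\le b<k$, and define
$$f(k,\ell)=\frac{k}{2^q(k+b)}.$$
Thus $f(k,\ell)=k/(k+\ell)$ for $\ell\le k$, and $f(k,qk)=2^{-q}$.

## 4 Proposed Algorithms

Algorithm 1 repeatedly finds the most populous ball that is far from the current centers. It then calls Algorithm 2, which places a center by following the most populous ball at each smaller scale. By convention, $d(v,\emptyset)=20\operatorname{diam}(X)$. Ties are broken arbitrarily.

> **Algorithm 1: FairOrder**
>
> Set $S_0=\emptyset$. For $j=1,2,\dots$, as long as some $a\in X$ has $d(a,S_{j-1})>0$:
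> 1. Among these points, choose $a$ maximizing $|B(a,d(a,S_{j-1})/20)|$. Let $\tau_j$ be the maximum.
> 2. Set $s_j=\mathrm{Descend}(a,\ d(a,S_{j-1})/20)$ and $S_j=S_{j-1}\cup\{s_j\}$.

> **Algorithm 2: Descend$(a_0,\rho_0)$**
>
> For $i=0,1,\dots$:
> 1. Set $T_i=B(a_i,\rho_i)$. If all points of $T_i$ share one location, set $I=i$ and return $a_I$.
> 2. Set $\rho_{i+1}=\rho_i/2$. Choose $a_{i+1}\in T_i$ maximizing $|B(a_{i+1},\rho_{i+1})|$.

If Algorithm 1 stops before round $k$, then $S_k$ denotes its final set. The first $k$ rounds take $O(kn^2\log(2\Delta))$ time, where $\Delta$ is the aspect ratio of $X$.

Our second algorithm chooses its centers from a finite set $F\subseteq M$, and assumes that $G$ is finite. It computes new radii as follows. Fix an integer $\tau\ge0$. For $Q\subseteq X$ and $v\notin Q$, let $\delta(v,Q)$ be the least radius of a ball centered in $G$ that contains $v$ and at least $\tau$ points of $Q$. It is $\infty$ if $|Q|<\tau$.

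Start with $Q=\emptyset$. Repeatedly take a point $v\notin Q$ maximizing $\delta(v,Q)$, set $R_\tau(v)=\delta(v,Q)$, and add $v$ to $Q$. This is a version of the farthest-first traversal [8]. Since $\delta(v,Q)$ cannot increase as $Q$ grows, $R_\tau$ is nonincreasing along the traversal.

> **Algorithm 3: MinOut$(k,\ell,\alpha,\lambda)$**
>
> For all $\tau,z\in\{0,\dots,n\}$:
> 1. At each $v\in X$, create a client of radius $(9\alpha+10)R_\tau(v)$. If $\lambda<\infty$, also create $n+1$ clients of radius $\lambda r(v)$ at $v$.
> 2. Run the algorithm of Fact 1 with $F,k,z$. Accept its output if at most $z$ clients are farther from it than $\kappa$ times their radii.
>
> Return an accepted set with the least value of $\ell\tau+z$.

## 5 Approximation Guarantees

**Theorem 1.** *Let $G=M$. For every $k\ge1$, the set $S_k\subseteq X$ of Algorithm 1 is $20$-fair, and for every $\ell\ge1$,*
$$m_{41}(S_k,\ell)\le\bigl(1-f(k,\ell)\bigr)\,n .$$
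*In particular, for any $k$ centers $O$, at least half of the points satisfy $d(v,S_k)\le41\,d(v,O)$.*

The idea of the proof is that each competing center takes at most $\tau_k$ points. Around each of our centers, either many points remain inliers, or the competitor uses centers that take far fewer than $\tau_k$ points. We measure this trade-off with the tent function
$$\varphi_\theta(w)=\max\{0,\min\{w,\theta-w\}\}=\min\{2w,\theta\}-\min\{w,\theta\}\qquad(w\ge0,\ \theta>0).$$
It is nonnegative, and nondecreasing in $\theta$. We need four lemmas.

**Lemma 1.** *If $\alpha>1$ and $x,v\in Z_\alpha(S,o)$, then $d(x,v)<\frac{2}{\alpha-1}\,d(x,S)$.*

*Proof.* We have $\alpha\, d(x,v)\le\alpha\, d(x,o)+\alpha\, d(v,o)<d(x,S)+d(v,S)\le2d(x,S)+d(x,v)$. ∎

The next lemma is the main step. The sets $T_i$ in it need not be nested, and they may overlap the sets $W_h$ in any way.

**Lemma 2.** *Let $X$ be partitioned into sets $U,W_1,\dots,W_\ell$, some possibly empty. Let $T_0,\dots,T_I$ be nonempty subsets of $X$ with the following property.*

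*(H) $T_I\subseteq U$, and for $i<I$, every $W_h$ that meets $T_i$ has $|W_h|\le|T_{i+1}|$.*

*Put $Y_i=T_i\cup\dots\cup T_I$. Then for every $i$ and every real $\theta$ with $0<\theta\le|T_i|$,*
$$\Phi_i(\theta):=|U\cap Y_i|+\sum_{h:\,W_h\cap Y_i\ne\emptyset}\varphi_\theta(|W_h|)\ \ge\ \theta .$$

*Proof.* We use downward induction on $i$. The case $i=I$ follows from $T_I\subseteq U$. Let $i<I$ and put $\theta'=|T_{i+1}|$. Since $Y_{i+1}\subseteq Y_i$, we have $\Phi_i\ge\Phi_{i+1}$. So if $\theta\le\theta'$, the induction hypothesis gives the claim. Assume $\theta>\theta'$.

Suppose first that every $W_h$ meeting $T_i$ has size at most $\theta/2$. For these sets $\varphi_\theta(|W_h|)=|W_h|$. Together with $U$ they cover $T_i$, so $\Phi_i(\theta)\ge|T_i|\ge\theta$.

Otherwise some $W_h$ meeting $T_i$ has size $w>\theta/2$. By (H), $\theta'/2<w\le\theta'<\theta$. Hence
$$\varphi_\theta(w)=\theta-w=\varphi_{\theta'}(w)+(\theta-\theta').$$
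All other terms of $\Phi_i$ are nondecreasing in $\theta$. Therefore
$$\Phi_i(\theta)\ge\Phi_i(\theta')+\theta-\theta'\ge\Phi_{i+1}(\theta')+\theta-\theta'\ge\theta.\qquad∎$$

**Lemma 3.** *Let $X$ be partitioned into $U,W_1,\dots,W_\ell$, and let $\tau>0$. Suppose that $|W_h|\le\tau$ for all $h$, and that*
$$|U|+\sum_{h=1}^{\ell}\varphi_\theta(|W_h|)\ge k\theta\qquad\text{for all }\theta\in(0,\tau].\tag{1}$$
*Then $|U|\ge f(k,\ell)\,n$.*

*Proof.* Fix an integer $t\ge0$. For $0\le w\le\tau$, the following sum telescopes:
$$\sum_{i=0}^{t-1}2^i\varphi_{\tau/2^i}(w)=\sum_{i=0}^{t-1}\Bigl(\min\{2^{i+1}w,\tau\}-\min\{2^iw,\tau\}\Bigr)\le\tau-w .$$
Multiply (1) for $\theta=\tau/2^i$ by $2^i$, and add over $0\le i<t$. Since $\sum_h|W_h|=n-|U|$, we get $(2^t-1)|U|+\ell\tau-(n-|U|)\ge tk\tau$. Equivalently,
$$2^t|U|\ge n+(tk-\ell)\tau .$$
The cases $t=q$ and $t=q+1$ read
$$2^q|U|\ge n-b\tau,\qquad 2^{q+1}|U|\ge n+(k-b)\tau .$$
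Add $k-b$ times the first inequality to $b$ times the second. The terms in $\tau$ cancel, leaving $2^q(k+b)|U|\ge kn$. ∎

To obtain (1), we will apply Lemma 2 to $k$ descents and show that they do not interfere. In one descent, $d(a_i,a_{i+1})\le\rho_i$ and $\rho_{i+1}=\rho_i/2$. So, with $s$ denoting its output,
$$B(a_i,2\rho_i)\subseteq B(a_0,2\rho_0),\qquad d(x,s)\le3\rho_i\ \text{ for all }x\in T_i.\tag{2}$$

A superscript $j$ will refer to the descent in round $j$. Distances to $S_j$ do not increase with $j$, so $\tau_1\ge\tau_2\ge\cdots$. Suppose round $k$ is executed and $0<\theta\le\tau_k$. For $j\le k$ we have $|T^j_0|=\tau_j\ge\theta$. Let $i_j$ be the *last* index with $|T^j_{i_j}|\ge\theta$. We call $Y^j=\bigcup_{i\ge i_j}T^j_i$ the *$\theta$-zone* of round $j$.

**Lemma 4.** *If $j<j'\le k$, then $Y^j$ does not meet $B(a_0^{j'},2\rho_0^{j'})$. In particular, the $k$ zones are pairwise disjoint.*

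*Proof.* Write $a=a_0^{j'}$ and $\rho=\rho_0^{j'}>0$. Then $d(a,s_j)\ge20\rho$. Suppose some $x\in T^j_i$ with $i\ge i_j$ has $d(x,a)\le2\rho$. Then $d(x,s_j)\ge18\rho>0$, so $i$ is not the final index of descent $j$. By (2), $3\rho^j_i\ge18\rho$, and hence $\rho^j_{i+1}\ge3\rho$. It follows that $B(x,\rho^j_{i+1})\supseteq B(a,\rho)$.

The point $x$ was a candidate for $a^j_{i+1}$, so $|T^j_{i+1}|\ge|B(a,\rho)|=\tau_{j'}\ge\theta$. This contradicts the choice of $i_j$. The zones are disjoint because $Y^{j'}\subseteq B(a,2\rho)$ by (2). ∎

**Proof of Theorem 1.** If round $k+1$ is not executed, every point is at distance $0$ from $S_k$, and there is nothing to prove. Assume that it is executed.

*Fairness.* Apply Lemma 4 to the first $k+1$ rounds with $\theta=\tau_{k+1}$. This gives $k+1$ disjoint sets of size at least $\tau_{k+1}$, so $\tau_{k+1}<n/k$. Every $v$ with $d(v,S_k)>0$ was a candidate in round $k+1$. Hence $|B(v,d(v,S_k)/20)|<n/k$, which means $d(v,S_k)<20\,r(v)$.

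*Number of outliers.* Let $O=\{o_1,\dots,o_\ell\}$, with repetitions allowed. Partition $Z_{41}(S_k,O)$ into sets $W_h\subseteq Z_{41}(S_k,o_h)$, and let $U$ be the rest of $X$. By Lemma 1, every $x\in W_h$ satisfies
$$d(x,S_k)>0\quad\text{and}\quad W_h\subseteq B\bigl(x,d(x,S_k)/20\bigr).\tag{3}$$
Thus $|W_h|\le\tau_{k+1}\le\tau_k$.

Consider the descent of any round $j\le k$. Its last set $T_I$ lies at distance $0$ from $S_k$, so $T_I\subseteq U$. If $W_h$ meets $T_i$ at $x$, then $i<I$, and (2) and (3) give
$$W_h\subseteq B(x,3\rho_i/20)\subseteq B(x,\rho_{i+1})\subseteq B(a_0,2\rho_0).\tag{4}$$
By the choice of $a_{i+1}$, we get $|W_h|\le|T_{i+1}|$. So (H) holds for this descent.

Now fix $\theta\in(0,\tau_k]$. By Lemma 4, the $k$ $\theta$-zones are disjoint. No $W_h$ meets two of them. Indeed, if $W_h$ meets the zone of round $j'$, then by (4) it lies in $B(a_0^{j'},2\rho_0^{j'})$, which avoids all earlier zones. Apply Lemma 2 to descent $j$ at index $i_j$, and add over $j\le k$. No point of $U$ and no set $W_h$ is counted twice, so we obtain (1) with $\tau=\tau_k$. Lemma 3 now gives $|U|\ge f(k,\ell)\,n$. ∎

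### 5.1 Comment on the constants

If $k$ is known in advance, the starting balls can be chosen by the greedy filter of [10], which gives better constants.

**Proposition 1.** *Given $k$, we can compute in polynomial time a $7.5$-fair set $S\subseteq X$ of at most $k$ centers with $m_{16}(S,\ell)\le(1-f(k,\ell))\,n$ for all $\ell$.*

*Proof.* We may assume that $X$ has more than $k$ locations. Let $r_t(v)$ be the least $\rho$ with $|B(v,\rho)|\ge t$. Build $A_t$ by scanning the points in order of increasing $r_t$, adding $v$ if no point already chosen is within $3r_t(v)$ of it. Then:

- the balls $B(a,\frac32r_t(a))$ for $a\in A_t$ are disjoint;
- every $v$ has a *representative* $a\in A_t$ with $r_t(a)\le r_t(v)$ and $d(v,a)\le3r_t(v)$.

Since $|A_1|>k$ and $|A_n|=1$, some $\tau$ has $|A_\tau|>k\ge|A_{\tau+1}|$. Choose $A\subseteq A_\tau$ of size $k$ that contains a representative of every point of $A_{\tau+1}$. For each $a\in A$, run $\mathrm{Descend}(a,r_\tau(a))$, this time with $\rho_{i+1}=\rho_i/3$. Let $S$ be the set of outputs.

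In these descents the balls $B(a_i,\frac32\rho_i)$ are nested, and the output is within $\frac32\rho_i$ of $a_i$. Passing from a point $v$ to $A_{\tau+1}$, then to $A$, then to $S$, gives
$$d(v,S)\le(3+3+\tfrac32)\,r_{\tau+1}(v).\tag{5}$$
The disjoint balls of $A_\tau$ show that $\tau<n/k$. So $r_{\tau+1}(v)\le r(v)$, and $S$ is $7.5$-fair.

Given a competitor, define $U,W_1,\dots,W_\ell$ as before, with $\alpha=16$. For $x,v\in W_h$, Lemma 1 and (5) give $d(x,v)<\frac2{15}d(x,S)\le r_{\tau+1}(x)$. Hence $|W_h|\le\tau$.

If $W_h$ meets a set $T_i$ at $x$, then $d(x,S)\le\frac52\rho_i$. So
$$W_h\subseteq B(x,\rho_{i+1})\subseteq B(a_0,\tfrac32\rho_0).$$
Thus (H) holds for every descent. Moreover, each descent, together with all sets $W_h$ that meet it, stays inside its own ball $B(a,\frac32r_\tau(a))$. These $k$ balls are disjoint. Adding Lemma 2 at index $0$ over the descents gives (1), and Lemma 3 finishes the proof. ∎

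### 5.2 The optimal number of outliers for a given instance

The bound of Theorem 1 is a worst-case bound, and a particular dataset may need far fewer outliers. Algorithm 3 adapts to this.

**Theorem 2.** *Let $F$ and $G$ be finite, $\alpha\ge1$ and $\lambda\in[1,\infty]$. Let $S^*\subseteq F$ be any $\lambda$-fair set of at most $k$ centers. In polynomial time, Algorithm 3 returns a $\kappa\lambda$-fair set $S\subseteq F$ of at most $k$ centers with*
$$m_{56\alpha+64}(S,\ell)\le m_\alpha(S^*,\ell).$$

With $\alpha=1$ and $\lambda=\infty$, this is the result for the discrete $(r|p)$-centroid problem with unit demands.

For the proof, call $S$ *$(\beta,\tau)$-proportional on $P\subseteq X$* if $|Z_\beta(S,g)\cap P|\le\tau$ for every $g\in G$. This is the condition of [5], with only the points of $P$ counted. It implies
$$m_\beta(S,\ell)\le\ell\tau+|X\setminus P|.\tag{6}$$
The next lemma shows that (6) is exact up to a change of the factor. So one set of discarded points can stand in for all competitors. The proof uses the small and expanded disks of Charikar et al. [3]. In both lemmas below we write $D_v=d(v,S)$.

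**Lemma 5.** *Let $\beta=3\alpha+2$. For every $S$ there are $\tau\in\{0,\dots,n\}$ and $P\subseteq X$ such that $S$ is $(\beta,\tau)$-proportional on $P$ and $\ell\tau+|X\setminus P|\le m_\alpha(S,\ell)$.*

*Proof.* We first show that, for $g,g'\in G$,
$$Z_\beta(S,g)\cap Z_\beta(S,g')\ne\emptyset\ \Longrightarrow\ Z_\beta(S,g)\subseteq Z_\alpha(S,g').\tag{7}$$
Let $u$ be in the intersection and let $v\in Z_\beta(S,g)$. Lemma 1 gives $D_u\le\frac{\beta+1}{\beta-1}D_v$. Hence
$$d(v,g')\le d(v,g)+d(g,u)+d(u,g')<\frac{D_v+2D_u}{\beta}\le\frac{3\beta+1}{\beta(\beta-1)}D_v\le\frac{D_v}{\alpha}.$$
The last step uses $\alpha(9\alpha+7)\le(3\alpha+2)(3\alpha+1)$. This proves (7).

Put $X_1=X$. For $i=1,\dots,\ell$, choose $g_i\in G$ to maximize the size of $C_i=Z_\beta(S,g_i)\cap X_i$, and set $X_{i+1}=X_i\setminus Z_\alpha(S,g_i)$. Then $C_i\subseteq X_i\setminus X_{i+1}$ and $|C_1|\ge\dots\ge|C_\ell|$. Let $\tau=|C_\ell|$. Let $P$ consist of $X_{\ell+1}$ together with $\tau$ points from each $C_i$. Then
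$$\ell\tau+|X\setminus P|=|X\setminus X_{\ell+1}|=|Z_\alpha(S,\{g_1,\dots,g_\ell\})|\le m_\alpha(S,\ell).$$

It remains to check proportionality. Fix $g\in G$. If $Z_\beta(S,g)$ meets no $C_i$, then its intersection with $P$ lies in $X_{\ell+1}\subseteq X_\ell$. This intersection has size at most $\tau$, by the choice of $g_\ell$.

Otherwise let $C_i$ be the first set that $Z_\beta(S,g)$ meets. By (7), $Z_\beta(S,g)$ avoids $X_{i+1}$. So its intersection with $P$ lies among the $\tau$ points kept from $C_i$. ∎

Next we replace proportionality by the radii $R_\tau$, which depend on neither $S$ nor $P$. The exchange argument in part (b) is modelled on [12, Theorem 3.3].

**Lemma 6.** *Let $S$ be a set of centers and $P\subseteq X$.*

*(a) If $D_v\le cR_\tau(v)$ for all $v\in P$, then $S$ is $(c+2,\tau)$-proportional on $P$.*

*(b) If $\beta\ge1$ and $S$ is $(\beta,\tau)$-proportional on $P$, then at least $|P|$ points $v\in X$ satisfy $D_v\le(3\beta+4)R_\tau(v)$.*

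*Proof.* (a) Suppose $Z_{c+2}(S,g)$ contains $\tau+1$ points of $P$. Among them, let $v$ be the last in the traversal and $w$ the farthest from $g$. The ball $B(g,d(w,g))$ contains $v$ and $\tau$ earlier points, so $R_\tau(v)\le d(w,g)$. Then $D_w\le d(w,v)+D_v\le(2+c)\,d(w,g)$, which is a contradiction.

(b) Put $\mu=3\beta+2$. Call $v$ *good* if $D_v\le(\mu+2)R_\tau(v)$, and *bad* otherwise. We construct an injection from $P$ into the good points.

Let $v$ be bad, so that $D_v>0$. The set $Q=\{u:R_\tau(u)>D_v/\mu\}$ is a prefix of the traversal, and $v\notin Q$. The point that follows $Q$ maximizes $\delta(\cdot,Q)$ and has radius at most $D_v/\mu$. Thus $\delta(v,Q)\le D_v/\mu$. So there are $g_v\in G$ and $N_v\subseteq Q$ with
$$|N_v|=\tau,\qquad N_v\cup\{v\}\subseteq B(g_v,D_v/\mu).$$
Every $u\in N_v$ is good, because $D_u\le(1+2/\mu)D_v<(\mu+2)R_\tau(u)$.

Map the good points of $P$ to themselves. Then take the bad points $v\in P$ one at a time, and map each to an unused point of $N_v$. Suppose this fails at $v$. Then $\tau$ distinct points of $P\setminus\{v\}$ have already been mapped into $N_v$.

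Let $w$ be one of them, with image $u$. Either $u=w$ or $u\in N_w$, so $d(w,u)\le2D_w/\mu$. Also $d(u,v)\le2D_v/\mu$. From $D_v\le D_w+d(w,u)+d(u,v)$ we get $D_v\le\frac{\mu+2}{\mu-2}D_w$. In particular $D_w>0$, and
$$d(w,g_v)\le\frac{2D_w+D_v}{\mu}\le\frac{3\mu-2}{\mu(\mu-2)}D_w=\frac{9\beta+4}{\beta(9\beta+6)}D_w<\frac{D_w}{\beta}.$$
So all $\tau$ of these points lie in $Z_\beta(S,g_v)$. So does $v$, since $d(v,g_v)\le D_v/\mu<D_v/\beta$. This contradicts proportionality on $P$. ∎

**Proof of Theorem 2.** Apply Lemma 5 to $S^*$ to obtain $\tau^*$ and $P^*$, and put $z^*=|X\setminus P^*|$. For $\beta=3\alpha+2$ we have $3\beta+4=9\alpha+10$. By Lemma 6(b) and $\lambda$-fairness, $S^*$ serves all but $z^*$ clients of the run $(\tau^*,z^*)$ within their radii. By Fact 1, this run is accepted. So the returned set $S$ comes from a run $(\tau,z)$ with
$$\ell\tau+z\le\ell\tau^*+z^*\le m_\alpha(S^*,\ell).$$

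In that run, all but at most $z$ points $v$ have $d(v,S)\le\kappa(9\alpha+10)R_\tau(v)$. Since $\kappa(9\alpha+10)+2\le56\alpha+64$, Lemma 6(a) and (6) give $m_{56\alpha+64}(S,\ell)\le\ell\tau+z$.

Finally, suppose $\lambda<\infty$. Since $z\le n$, at least one of the $n+1$ extra clients at each $v$ is within $\kappa\lambda r(v)$ of $S$. Hence $S$ is $\kappa\lambda$-fair. ∎

## 6 Lower Bounds

The number of inliers in Theorem 1 cannot be improved for any pair $(k,\ell)$. This remains true if we drop fairness, know $k$ and $\ell$ in advance, and allow centers anywhere.

**Theorem 3.** *For all $k,\ell\ge1$ and $\alpha\ge1$, there is a dataset $X\subset\mathbb R$ with the following property. For every $S\subset\mathbb R$ with $|S|\le k$, some $O\subseteq X$ with $|O|\le\ell$ has $|Z_\alpha(S,O)|\ge(1-f(k,\ell))\,n$.*

*Proof.* Let $\Lambda=2\alpha+2$. Put equally many points on each of the $2^q(k+b)$ locations
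$$\sum_{h=0}^{q}e_h\Lambda^h,\qquad e_0,\dots,e_{q-1}\in\{0,1\},\quad e_q\in\{0,\dots,k+b-1\}.$$
A *block of height $h$* is a set of locations obtained by fixing $e_h,\dots,e_q$. Its diameter is less than $L_h=\Lambda^h/(\Lambda-1)$. Its distance to any other location exceeds $\Lambda^h-L_h=2\alpha L_h$.

Given $S$, mark exactly $k$ locations, including a nearest location $\pi(s)$ for each $s\in S$. Let $O$ contain one point from each inclusion-maximal block that has no mark. If $v$ lies in such a block, of height $h$, then for every $s\in S$,
$$d(v,s)\ge\tfrac12 d(v,\pi(s))>\alpha L_h>\alpha\, d(v,O).$$
So every point at an unmarked location is an outlier. These points form a fraction $1-f(k,\ell)$ of $X$.

It remains to count $O$. Let $n_h\le k$ be the number of blocks of height $h$ that contain a mark, so that $n_0=k$. Counting the maximal unmarked blocks by height gives
$$|O|=(k+b-n_q)+\sum_{h=1}^q(2n_h-n_{h-1})=b+\sum_{h=1}^qn_h\le b+qk=\ell.\qquad∎$$

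Next we show that Theorem 2 needs some loss in the distances.

**Proposition 2.** *Fix $1\le\alpha<2$ and $c\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds at most $k$ centers $S$ with $m_\alpha(S,1)\le c\cdot\min_{|S^*|\le k}m_1(S^*,1)$, even when $F=G=X$.*

*Proof.* Take a connected Vertex Cover instance $(V,E,k)$. Replace each edge by $w$ parallel paths of length two, where $w>c(|V|+1)+k$. Let $X$ be the vertex set of the new graph, with the shortest-path metric.

If $S^*\subseteq V$ is a vertex cover, every midpoint is at distance $1$ from it. One competing center then takes at most one midpoint, so $m_1(S^*,1)\le|V|+1$.

If there is no vertex cover of size at most $k$, then any $S$ misses both ends of some original edge $uv$. At least $w-k$ midpoints of this edge are at distance at least $2$ from $S$ and at distance $1$ from $u$. Hence $m_\alpha(S,1)\ge w-k$. Since $m_\alpha(S,1)$ is computable in polynomial time, the algorithm would distinguish the two cases. ∎

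### 6.1 Comment on a known competitor

Theorem 3 lets the competitor depend on $S$. If we only wish to match one given clustering, such as the unconstrained $k$-means optimum, fewer outliers suffice. The following proposition determines, for large $k$, how many outliers make the price of fairness in the model of [14] bounded.

**Proposition 3.** *For any $k$ centers $O\subseteq X$, there is a $(2,k,n/4)$-fair clustering in which every inlier has $d(v,S)\le d(v,O)$. For even $k\ge4$, any finite $\lambda$ and $m<\frac{k-2}{4(k-1)}\,n$, the ratio between the best $(\lambda,k,m)$-fair cost and the unconstrained optimum can be arbitrarily large.*

*Proof.* We may assume that $O$ consists of $k$ distinct locations. Start with $A=\emptyset$. Scan the points by increasing $r(v)$, and add $v$ to $A$ if $d(v,O\cup A)>2r(v)$. Afterwards every point $v$ is within $2r(v)$ of $O\cup A$.

The $j=|A|$ balls $B(a,r(a))$ are disjoint, and their points are strictly closer to $A$ than to $O$. So when each point is assigned to a nearest center in $O\cup A$, at most $(1-j/k)n$ points go to $O$. Delete the $j$ centers of $O$ with the smallest clusters, and declare those clusters outliers. This leaves $k$ centers and at most $\frac jk(1-\frac jk)n\le n/4$ outliers.

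For the second claim, take $k/2$ locations at mutual distance $\varepsilon$, each holding $n/k$ points. Add $k-1$ locations, each at distance $1$ from all others and holding $n/(2(k-1))$ points. The unconstrained optimum is at most $n\varepsilon^p$.

Points at locations of the first kind have fair radius $0$. So a fair clustering of cost below $1$ must discard every location that has no center. There are at least $k/2-1$ such locations, and they hold at least $\frac{k-2}{4(k-1)}n$ points. Now let $\varepsilon\to0$. ∎

## 7 Conclusion and Future Work

We determined the exact number of outliers needed for a clustering to be pointwise competitive with all other clusterings. This number does not grow if we also require constant-factor individual fairness for every point, or a single ordering for all $k$ and $\ell$. We also matched the optimal number of outliers on each instance in polynomial time.

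The distance factors remain open. For a majority guarantee with given $k$, the best factor lies between $2$ (by [6]) and $16$. For Theorem 2 with $\alpha=1$, the best factor achievable in polynomial time lies between $2$ and $120$, assuming $\mathrm P\ne\mathrm{NP}$.
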